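# Three Coupling Layers Leave No Bad Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coupling flow builds an invertible map from layers that each change half of the coordinates. Its training loss is non-convex even when the layers are linear. How many layers does it take to remove the bad local minima? We settle this question for linear affine coupling flows. For maximum likelihood the answer is three: in every dimension, and for every nonsingular data covariance, each critical point is a global minimum or a strict saddle. Two layers can already fit every Gaussian exactly, but they can have bad local minima on an open set of covariances. For an arbitrary smooth loss with a generic linear term, such as least squares with generic labels, five layers suffice and four do not.

## 1 Introduction

Normalizing flows are among the main tools for density estimation and variational inference. Many of them are built from *coupling layers* (Dinh et al., 2014, 2017; Kingma and Dhariwal, 2018). Such a layer keeps one block of coordinates fixed, and it shifts and rescales the other. This makes the inverse and the Jacobian determinant cheap to compute. It also makes a single layer weak, so the model depends on depth.

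The effect of depth on *expressivity* is well studied. Deep coupling flows are universal approximators (Teshima et al., 2020; Draxler et al., 2024). For linear layers with equal blocks, Koehler et al. (2021) showed that 47 layers represent every matrix of positive determinant and that four do not. Urschel (2023) reduced the upper bound to six.

Much less is known about *training*. Koehler et al. (2021) trained linear coupling flows experimentally. Draxler et al. (2022) proved that the covariance part of the likelihood loss decays geometrically when blocks are added and trained one at a time, with random rotations between them. To our knowledge, it has remained open whether any fixed depth makes the end-to-end loss free of bad local minima, even for Gaussian data.

For fully connected linear networks, the corresponding question has been answered (Baldi and Hornik, 1989; Kawaguchi, 2016; Laurent and von Brecht, 2018). Those proofs perturb a layer in arbitrary directions, which a coupling layer does not allow. Structured layers can in fact create bad local minima, as they do in linear convolutional networks (Kohn et al., 2022).

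In this paper, we find the smallest dimension-independent depth that removes the bad local minima of linear coupling flows. It is three for maximum likelihood, and five for general losses with generic data.

## 2 Main Result

Write a point of $\mathbb R^d$ as $(x,y)\in\mathbb R^p\times\mathbb R^q$, with $p,q\ge1$. The split is *balanced* if $|p-q|\le1$. The $t$-th linear affine coupling layer $L_t$ is
$$(x,y)\mapsto(D_tx+B_ty,\;y)\quad(t\text{ odd}),\qquad (x,y)\mapsto(x,\;D_ty+B_tx)\quad(t\text{ even}),$$
where $D_t$ is a positive diagonal matrix and $B_t$ is arbitrary. With $\theta=(D_t,B_t)_{t\le k}$, the training problem is
$$\operatorname*{minimize}_\theta\ \ f(W(\theta)),\qquad W(\theta)=L_k\cdots L_1. \tag{1}$$
We compare it with the problem in which the matrix itself is trained:
$$\operatorname*{minimize}_W\ \ f(W)\quad\text{s.t.}\quad\det W>0. \tag{2}$$
The main example is maximum likelihood with a standard normal base density. For centered data with covariance $\Sigma\succ0$, the loss is, up to a constant,
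$$f(W)=\tfrac12\operatorname{tr}(W\Sigma W^T)-\log\det W. \tag{3}$$
Its critical points are its global minima, namely the *whitening* matrices, which satisfy $W\Sigma W^T=I$.

A critical point is *second-order critical* if its Hessian is positive semidefinite. Otherwise it is a *strict saddle*. Every local minimum is second-order critical. We call $f$ *rotation invariant* if $f(OW)=f(W)$ for all $O\in SO(d)$. The likelihood loss is rotation invariant for any data and any spherically symmetric base density.

**Theorem 2.1** (Three layers for rotation invariant losses). *Let $f$ be $C^2$ and rotation invariant. Assume that the split is balanced and $k\ge3$, or that the split is arbitrary and $k\ge2\lceil d/\min(p,q)\rceil-1$. If $\theta$ is a second-order critical point of problem (1), then $W(\theta)$ is a critical point of problem (2).*

The next result shows that the third layer is needed for optimization, although it is not needed for expressivity.

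**Theorem 2.2** (Two layers can fit but can be trapped). *For a balanced split, every $\Sigma\succ0$ is whitened by some two-layer flow. For $p=q=8$ and $k=2$, there is a nonempty open set of covariances for which problem (1) with loss (3) has a local minimum that is not global.*

Together, these theorems describe the likelihood landscape.

**Theorem 2.3** (No bad local minima for maximum likelihood). *For a balanced split, any $k\ge3$ and any $\Sigma\succ0$, problem (1) with loss (3) attains its minimum. Every critical point is either a global minimum that whitens the data or a strict saddle.*

We now drop rotation invariance. For $M\in\mathbb R^{d\times d}$, let $f_M(W)=f(W)-\langle M,W\rangle$.

**Theorem 2.4** (Five layers for general losses). *Let $f$ be $C^\infty$, let the split be balanced, and let $k\ge5$.*

*(a) At every second-order critical point of problem (1), the matrix $W\nabla f(W)^T$ is nilpotent.*

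*(b) For almost every $M$, every second-order critical point $\theta$ of problem (1) with loss $f_M$ gives a local minimum $W(\theta)$ of problem (2) with loss $f_M$.*

For example, take the loss $\|WX-Y\|_F^2$, where $X$ has full row rank. For almost every $Y$, every local minimum of problem (1) then gives the ordinary least squares solution.

**Theorem 2.5** (Four layers are not enough). *For $p=q=8$ and $k=4$, there is a nonempty open set of matrices $A$, each represented exactly by the flow, for which $\|W(\theta)-A\|_F^2$ has a local minimum with positive value.*

Theorem 2.3 concerns joint training of all layers and gives exact whitening, whereas Draxler et al. (2022) give a rate for blockwise training. It needs no genericity assumption. Theorems 2.4 and 2.5 cover the loss used in the experiments of Koehler et al. (2021).

The proofs of Theorems 2.1 and 2.4 also apply when fixed rotations are inserted between the layers. Each rotation need only send the block changed by one layer to a complement of the block changed by the next, and almost every rotation does so.

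## 3 Proof

We prove the theorems in order. Matrix norms and inner products are Frobenius, and $[X,Y]=XY-YX$.

### 3.1 Proof of Theorem 2.1

We first describe all perturbations in the coordinates of the output. For a subspace $F\subset\mathbb R^d$, let
$$\mathfrak p(F)=\{X: XF\subset F\},\qquad \mathfrak n(F)=\{X: X\mathbb R^d\subset F,\ XF=0\}.$$
These spaces are each other's annihilators under the pairing $\operatorname{tr}(XY)$. Moreover, $\mathfrak n(F)$ is a two-sided ideal of the algebra $\mathfrak p(F)$, and the product of any two of its elements is zero.

Let $E_t$ be the coordinate subspace changed by layer $t$, and let $F_t=L_k\cdots L_{t+1}E_t$. Since $L_{t+1}E_{t+1}=E_{t+1}$, we have
$$F_t\oplus F_{t+1}=\mathbb R^d. \tag{4}$$
A change of $B_t$ replaces $L_t$ by $(I+N_t)L_t$, where $N_t\in\mathfrak n(E_t)$ depends linearly on the change. Changing all the $B_t$ therefore replaces $W$ by
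$$(I+u_k)\cdots(I+u_1)W,\qquad u_t\in\mathfrak n(F_t)\text{ arbitrary}.$$
We call $u=(u_1,\dots,u_k)$ a *shear direction*, and we write $s_t=u_1+\dots+u_t$ and $s=s_k$. Components that we do not specify are zero.

Put $\Lambda=W\nabla f(W)^T$. The function $g\mapsto f(gW)$ has first derivative $X\mapsto\operatorname{tr}(\Lambda X)$ at $g=I$. Let $h$ be its second derivative there. For shear directions $u,w$ with sums $s,s'$, the Hessian of problem (1) is
$$H(u,w)=h(s,s')+\sum_{t>j}\operatorname{tr}\big(\Lambda(u_tw_j+w_tu_j)\big)=h(s,s')+\operatorname{tr}(\Lambda ss')+\beta(u,w), \tag{5}$$
where we used $u_tw_t=w_tu_t=0$ and set
$$\beta(u,w)=\sum_t\operatorname{tr}(w_t[s_t,\Lambda]),\qquad Q(u):=\beta(u,u)=\sum_{t>j}\operatorname{tr}(\Lambda[u_t,u_j]).$$

Suppose that $f$ is rotation invariant and $s$ is skew-symmetric. Then the derivative of $g\mapsto f(gW)$ in the direction $sg$ vanishes for every $g$. Evaluating this identity at $g=I$, and differentiating it there, gives
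$$\Lambda=\Lambda^T,\qquad h(s,X)+\operatorname{tr}(\Lambda sX)=0\ \text{ for all }X. \tag{6}$$

**Lemma 3.1.** *Let $\theta$ be a critical point, with $k\ge2$.*

*(a) For all $t$, we have $\Lambda\in\mathfrak p(F_t)$ and $\operatorname{tr}(\Lambda|_{F_t})=0$. In particular, $\operatorname{tr}\Lambda=0$.*

*(b) If $\beta(u,w)=0$ for all shear directions $w$, and $[s,\Lambda]$ is symmetric, then every $u_t$ commutes with $\Lambda$.*

**Proof:** (a) Criticality in $B_t$ says that $\Lambda$ annihilates $\mathfrak n(F_t)$. Multiplying $(D_t,B_t)$ by $1+\epsilon$ replaces $W$ by $(I+\epsilon\Pi)W$, where $\Pi$ is a projection onto $F_t$. Hence $0=\operatorname{tr}(\Lambda\Pi)=\operatorname{tr}(\Lambda|_{F_t})$.

(b) Let $C_t=[s_t,\Lambda]$, with $C_0=0$. The hypothesis gives $C_t\in\mathfrak p(F_t)$, and (a) gives $C_t-C_{t-1}=[u_t,\Lambda]\in\mathfrak n(F_t)$. It follows that $C_t\in\mathfrak p(F_{t+1})$ for $t<k$.

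Suppose that $C_{t-1}=0$ and $t<k$. Then $C_t$ vanishes on $F_t$ and maps $F_{t+1}$ into $F_t\cap F_{t+1}=0$, so $C_t=0$. By induction, $C_1=\dots=C_{k-1}=0$. Finally, $C_k\in\mathfrak n(F_k)$ is nilpotent and symmetric, so it is zero. ∎

The next lemma is a second-order form of a technique used for deep linear networks by Lu and Kawaguchi (2017) and Laurent and von Brecht (2018). At a local minimum, a small move that preserves the loss must preserve the optimality conditions.

**Lemma 3.2.** *Let $\theta$ be second-order critical, and let $Q(u)\le0$. Assume that $s=0$, or that $f$ is rotation invariant and $s$ is skew-symmetric. Then every $u_t$ commutes with $\Lambda$.*

**Proof:** By (5) and (6), $H(u,w)=\beta(u,w)$ for every shear direction $w$. Since $H\succeq0$ and $H(u,u)\le0$, we have $H(u,\cdot)=0$. In both cases $[s,\Lambda]$ is symmetric, so Lemma 3.1(b) applies. ∎

Let $\Pi_1,\Pi_2$ be nonzero projections that are polynomials in $\Lambda$ and satisfy $\Pi_1\Pi_2=0$. Let $V_i$ be the range of $\Pi_i$, and put $d_i=\dim V_i$ and $F_t^i=F_t\cap V_i$. At a critical point, $V_i=F_t^i\oplus F_{t+1}^i$. Thus $\dim F_t^i$ takes one value $a_i$ for odd $t$, and the value $b_i=d_i-a_i$ for even $t$. We will use the identity
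$$d_1d_2-2(a_1b_2+a_2b_1)=(a_1-b_1)(a_2-b_2). \tag{7}$$
Identify $\operatorname{Hom}(V_j,V_i)$ with the matrices $\Pi_iX\Pi_j$, and define
$$\mathcal X_t=\mathfrak n(F_t)\cap\operatorname{Hom}(V_2,V_1),\qquad \mathcal Y_t=\mathfrak n(F_t)\cap\operatorname{Hom}(V_1,V_2).$$
For odd $t$, their dimensions are $a_1b_2$ and $a_2b_1$, respectively. For even $t$, the two dimensions are exchanged.

**Lemma 3.3.** *At a second-order critical point, the sums $\sum_t\mathcal X_t$ and $\sum_t\mathcal Y_t$ are direct.*

**Proof:** Let $u_t\in\mathcal Y_t$ have sum zero. All products $u_tu_j$ vanish, so $Q(u)=0$. By Lemma 3.2, $u_t$ commutes with $\Pi_1$, and hence $u_t=u_t\Pi_1=\Pi_1u_t=0$. The same argument applies to $\mathcal X_t$. ∎

The following lemma is the main step. We test the Hessian on directions for which $Q$ telescopes to two boundary terms. These are discrete analogues of the Jacobi fields of optimal control (Agrachev and Sachkov, 2004). A dimension count then controls the sign of $Q$, and a volume computation settles the borderline case.

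**Lemma 3.4.** *Let $f$ be rotation invariant, let $\theta$ be second-order critical, and let $k\ge2r-1$ with $r\ge2$. For any two distinct eigenspaces $V_1,V_2$ of $\Lambda$,*
$$r(a_1b_2+a_2b_1)\le d_1d_2. \tag{8}$$
*The inequality is strict if $a_1=b_1$ and $a_2=b_2$.*

**Proof:** Order the eigenvalues so that $\lambda_1>\lambda_2$. We use only the first $m=2r-1$ layers. Let $\mathcal P_t=\mathfrak p(F_t)\cap\operatorname{Hom}(V_2,V_1)$, which is the annihilator of $\mathcal Y_t$ in $\operatorname{Hom}(V_2,V_1)$. Let $\mathcal C=\bigcap_{t\le m}\mathcal P_t$. By Lemma 3.3,
$$\dim\mathcal C=d_1d_2-ra_2b_1-(r-1)a_1b_2. \tag{9}$$
Let $\mathcal S$ be the space of sequences $\xi=(\xi_0,\dots,\xi_m)$ such that
$$\xi_t\in\mathcal P_t,\qquad x_t:=\xi_t-\xi_{t-1}\in\mathcal X_t\qquad(1\le t\le m).$$
Its constant sequences form a copy of $\mathcal C$. Equip $\mathcal S$ with the quadratic form $G(\xi)=\|\xi_m\|^2-\|\xi_0\|^2$.

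*Step 1: if $G(\xi)\ge0$ and $\xi$ is $G$-orthogonal to $\mathcal C$, then $\xi\in\mathcal C$.*

The orthogonality says that $X=\xi_m-\xi_0$ satisfies $\operatorname{tr}(cX^T)=0$ for all $c\in\mathcal C$. Hence there are $y_t\in\mathcal Y_t$ with $\sum_{t\le m}y_t=-X^T$. The shear direction $u_t=x_t+y_t$ has the skew-symmetric sum $X-X^T$.

We have $\operatorname{tr}(\Lambda[x_t,y_j])=(\lambda_1-\lambda_2)\operatorname{tr}(x_ty_j)$. Also, $\xi_t$ and $\xi_{t-1}$ lie in $\mathcal P_t$, so they pair to zero with $y_t$. Therefore
$$\frac{Q(u)}{\lambda_1-\lambda_2}=\sum_{t=1}^m\operatorname{tr}\big(((\xi_m-\xi_t)-(\xi_{t-1}-\xi_0))\,y_t\big)=-\langle\xi_m+\xi_0,X\rangle=-G(\xi)\le0.$$
By Lemma 3.2, each $u_t$ commutes with $\Lambda$. This forces $x_t=0$, so $\xi$ is constant.

*Step 2: if $G\ge0$ on a subspace $\mathcal S_+\subset\mathcal S$, then $\dim\mathcal S_+\le\dim\mathcal C$.*

Let $\mathcal D=\mathcal S_+\cap\mathcal C$. Since $G$ vanishes on $\mathcal D$ and is semidefinite on $\mathcal S_+$, the space $\mathcal D$ is $G$-orthogonal to $\mathcal S_+$. Orthogonality to $\mathcal C$ thus imposes at most $\dim\mathcal C-\dim\mathcal D$ conditions on $\mathcal S_+$. By Step 1, the solutions lie in $\mathcal D$. This proves the claim.

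Now take $\mathcal S_+=\{(0,\dots,0,x):x\in\mathcal X_m\}$, which has dimension $a_1b_2$. Step 2 and (9) give (8).

*Step 3: if $a_1=b_1$ and $a_2=b_2$, this subspace can be enlarged.*

Fix $1\le t<m$. An element of $\mathcal P_t\cap\mathcal P_{t+1}$ is an arbitrary pair of maps
$$\zeta:F_t^2\to F_t^1,\qquad\zeta':F_{t+1}^2\to F_{t+1}^1.$$
We measure it by the norm of the pair. An element of $\mathcal P_t/\mathcal X_t$ is an arbitrary pair of maps $F_t^2\to F_t^1$ and $V_2/F_t^2\to V_1/F_t^1$, and its quotient norm is the norm of that pair.

The natural map $\mathcal P_t\cap\mathcal P_{t+1}\to\mathcal P_t/\mathcal X_t$ is the isomorphism $(\zeta,\zeta')\mapsto(\zeta,\pi_1\zeta'\pi_2^{-1})$, where $\pi_i:F_{t+1}^i\to V_i/F_t^i$ is the quotient map. It multiplies volumes by $|\det\pi_1|^{a_2}|\det\pi_2|^{-a_1}$. The number $|\det\pi_i|$ is the volume spanned by orthonormal bases of $F_t^i$ and $F_{t+1}^i$, so it is symmetric in these two subspaces. Hence the natural map to $\mathcal P_{t+1}/\mathcal X_{t+1}$ multiplies volumes by the same factor.

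Composing these identifications gives a volume-preserving isomorphism $\mathcal P_1/\mathcal X_1\to\mathcal P_m/\mathcal X_m$. Some nonzero class is therefore not shortened by it. Let $\xi_0$ be the shortest representative of this class, and let $\xi_m$ be the shortest representative of its image. For $0<t<m$, let $\xi_t\in\mathcal P_t\cap\mathcal P_{t+1}$ be the corresponding intermediate element.

Then $\xi\in\mathcal S$, $\xi_0\ne0$, $G(\xi)\ge0$ and $\xi_m\perp\mathcal X_m$. So $G\ge0$ on $\mathcal S_+\oplus\mathbb R\xi$, and Step 2 makes (8) strict. ∎

**Proof of Theorem 2.1:** Suppose that $\Lambda\ne0$. It is symmetric and has trace zero, so it has at least two eigenspaces $V_i$.

First let the split be balanced, and take $r=2$. Put $e_i=a_i-b_i$. By (7) and Lemma 3.4, no two of the $e_i$ have opposite signs, and at most one is zero. Since $|\sum_ie_i|=|p-q|\le1$, there are exactly two eigenspaces, and we can label them so that $e_1=0$ and $|e_2|=1$. Lemma 3.1(a) gives
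$$\lambda_1a_1+\lambda_2a_2=\lambda_1b_1+\lambda_2b_2=0.$$
Subtracting gives $\lambda_2=0$, and then $\lambda_1=0$. This is a contradiction.

Now let $\rho=\min(p,q)/d<1/2$, and take $r=\lceil1/\rho\rceil$. Since (8) is symmetric in $a$ and $b$, we may assume that $\sum_ia_i=\rho d$. Put $\alpha=a_1/d_1$ and $\alpha'=(\rho d-a_1)/(d-d_1)$. Summing (8) over the pairs $(V_1,V_j)$ gives
$$\alpha+\alpha'-2\alpha\alpha'\le1/r\le\rho.$$
The number $\rho$ is an average of $\alpha$ and $\alpha'$ with positive weights. If both equal $\rho$, the left side is $2\rho(1-\rho)>\rho$. Otherwise we may assume that $\alpha<\rho<\alpha'$, and the left side exceeds $\alpha+\rho(1-2\alpha)\ge\rho$. Both cases are contradictions.

Hence $\Lambda=0$, that is, $\nabla f(W)=0$. ∎

### 3.2 Proof of Theorem 2.2

We will show that a two-layer flow whitens the data by using its diagonal scalings to match two spectra. The spectra can always be matched, but the matching problem has bad local minima.

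For a matrix $P$ with positive eigenvalues, let $\ell(P)$ be the vector of their logarithms in decreasing order. For a vector $z$, let $e^z$ be the diagonal matrix with entries $e^{z_i}$. The first lemma is a fixed point argument of the kind that is classical for multiplicative inverse eigenvalue problems (Hadeler, 1969).

**Lemma 3.5.** *Let $P\succ0$ and $\kappa=\|\ell(P)\|_\infty$. Let $\tau$ be a decreasing vector whose consecutive gaps exceed $4\kappa+2$. For every real matrix $P'$ close enough to $P$, there is a vector $z$ with $\ell(e^zP')=\tau$.*

**Proof:** On the cube $\|z-\tau\|_\infty\le\kappa+1$, the min-max principle applied to $e^{z/2}Pe^{z/2}$ gives $\|\ell(e^zP)-z\|_\infty\le\kappa$. The eigenvalues are therefore simple there. By compactness, for $P'$ near $P$ they stay real, positive and simple, and $\|\ell(e^zP')-z\|_\infty\le\kappa+1$. The continuous map $z\mapsto\tau+z-\ell(e^zP')$ sends the cube into itself. Brouwer's theorem gives a fixed point. ∎

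For two matrices $P,R$ of the same size, define
$$\Delta(z,z')=\ell(e^zP)-\ell(e^{z'}R).$$
This function is unchanged when one constant is added to all entries of $(z,z')$. We always regard it as a function of $(z,z')$ modulo such constants.

**Lemma 3.6.** *There are $8\times8$ matrices $P,R\succ0$ with the same simple spectrum in $(0,1)$, and a vector $c\ne0$, with the following properties at $(z,z')=0$.*

*(i) The function $c\cdot\Delta$ has zero gradient and a positive semidefinite Hessian.*

*(ii) The derivative of $\Delta$ is injective on the kernel of this Hessian.*

*Both properties persist when the eigenvalues of $P$ are changed slightly and its eigenvectors are kept.*

**Proof:** Let
$$\nu=(0,2,4,7,8,10,12,14),\qquad c=(17,-17,12,-12,8,-8,3,-3).$$
The common log-spectrum is $\ell_i=-1-\eta\nu_i$, for a small $\eta>0$. Both matrices are block diagonal.

- The blocks of $P$ carry the eigenvalues with indices $\{1,2\},\{3,4\},\{5,6\},\{7,8\}$.
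- The blocks of $R$ carry those with indices $\{1,4,6,7\},\{2,3,5,8\}$.

In each block, the eigenvectors $v_i$ are the normalized columns of the Sylvester–Hadamard matrix.

Put $z_{ij}=v_i^T\operatorname{diag}(z)v_j$. Second-order perturbation of the eigenvalues of $P^{1/2}e^zP^{1/2}$ gives
$$c\cdot\ell(e^zP)=c\cdot\ell+\sum_ic_iz_{ii}+\frac12\sum_{i<j}(c_i-c_j)\coth\Big(\frac{\ell_i-\ell_j}2\Big)z_{ij}^2+O(\|z\|^3).$$
The same formula holds for $R$. Here $z_{ii}$ is the mean of $z$ on the block of $i$, and $z_{ij}=0$ across blocks. The entries of $c$ sum to zero on every block, so the linear terms vanish.

For $P$, we have $c_i>c_j$ in each block $\{i<j\}$. The quadratic term is thus positive unless $z$ is constant on every block.

For a block of $R$, the three ways of pairing its four indices correspond to the three nonconstant Hadamard coefficients of $z'$ on that block. The square of each coefficient is the common value of $(z'_{ij})^2$ for the two pairs. As $\eta\to0$, its weight has the sign of the sum of $(c_i-c_j)/(\nu_j-\nu_i)$ over these pairs:

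| Pairs | Sum | Pairs | Sum |
|---|---|---|---|
| (1,4), (6,7) | $29/7-11/2$ | (2,3), (5,8) | $-29/2+11/6$ |
| (1,6), (4,7) | $25/10-15/5$ | (2,5), (3,8) | $-25/6+15/10$ |
| (1,7), (4,6) | $14/12-4/3$ | (2,8), (3,5) | $-14/12+4/4$ |

All six sums are negative. This proves (i), and shows that the kernel consists of the pairs $(z,z')$ that are constant on blocks.

For such a pair, the derivative of $\Delta_i$ is the difference between the constants on the two blocks that contain $i$. Every block of $P$ shares an index with every block of $R$. So the derivative vanishes only if all the constants agree, which proves (ii). The argument used only the order of the eigenvalues of $P$, so the last claim follows. ∎

**Proof of Theorem 2.2:** Only covariances matter, so let $(x,y)$ be Gaussian. Put $P=\operatorname{Cov}(x\mid y)$ and $R=\operatorname{Cov}(y)^{-1}$, and define
$$P'=D_1PD_1,\qquad R'=D_2^{-1}RD_2^{-1},\qquad\hat y=D_2y.$$
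The first layer produces $x'=D_1(x-\mathbb E[x\mid y])+P'^{1/2}ZR'^{1/2}\hat y$, where $Z$ ranges over all $p\times q$ matrices as $B_1$ does. Then
$$\operatorname{Cov}(x')=P'^{1/2}(I+ZZ^T)P'^{1/2},\qquad\operatorname{Cov}(\hat y\mid x')^{-1}=R'^{1/2}(I+Z^TZ)R'^{1/2}. \tag{10}$$
The best choice of $B_2$ replaces $\hat y$ by $\hat y-\mathbb E[\hat y\mid x']$.

*Whitening.* Let $n=\min(p,q)$. By Lemma 3.5, we can choose $D_1,D_2$ so that $P'$ and $R'$ share $n$ eigenvalues $\mu_i\in(0,1)$. If $p\neq q$, we make the remaining eigenvalue of the larger matrix equal to $1$. Let $v_i,v_i'$ be unit eigenvectors of $P',R'$ for $\mu_i$, and take $Z=\sum_i\sqrt{1/\mu_i-1}\;v_iv_i'^T$. Both matrices in (10) are then the identity, so the flow whitens the data.

*Bad local minima.* Let $p=q$. Let $p_i$ and $r_i$ be the eigenvalues of $P'$ and $R'$ in decreasing order, and let $w_i$ be those of $I+ZZ^T$ in increasing order. By (10) and the rearrangement inequality for traces,
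$$\operatorname{tr}(W\Sigma W^T)\ge\sum_i\Big(p_iw_i+\frac1{r_iw_i}\Big)\ge2\sum_i\sqrt{p_i/r_i}.$$
If all $p_ir_i\le1$, equality is attained by aligning the singular vectors of $Z$ as above and taking $w_i=(p_ir_i)^{-1/2}$. Also, $\det(W\Sigma W^T)=\prod_ip_i/r_i$. With $e^z=D_1^2$, $e^{z'}=D_2^{-2}$ and $\psi(t)=e^{t/2}-t/2$, we obtain
$$f(W)-\tfrac12\log\det\Sigma\ \ge\ \Psi(z,z'):=\sum_i\psi(\Delta_i(z,z')).$$
Hence a local minimum of $\Psi$ at which all $p_ir_i\le1$ gives a local minimum of problem (1). It is not global if $\Delta\ne0$.

Take $P,R,c$ from Lemma 3.6, and multiply the $i$-th eigenvalue of $P$ by $(1+\epsilon c_i)^2$ for a small $\epsilon>0$. Let $\Sigma=\operatorname{diag}(P,R^{-1})$. Then $\psi'(\Delta_i(0))=\epsilon c_i/2$, so $0$ is a critical point of $\Psi$. Its Hessian is
$$\frac\epsilon2\nabla^2(c\cdot\Delta)+\sum_i\psi''(\Delta_i)\,\nabla\Delta_i\nabla\Delta_i^T,$$
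which is positive definite by Lemma 3.6. By the implicit function theorem, this local minimum persists for all nearby $\Sigma$, with $\Delta\ne0$ and all $p_ir_i<1$. ∎

### 3.3 Proof of Theorem 2.3

For the loss (3), we have $\Lambda=W\Sigma W^T-I$. By Theorem 2.1, every second-order critical point whitens the data. A whitening flow exists by Theorem 2.2, with the remaining layers set to the identity. ∎

### 3.4 Proof of Theorem 2.4

The matrix $\Lambda$ need not be symmetric now, so it may have complex eigenvalues or Jordan blocks. We use the notation
$$\mathsf U(B)=\begin{pmatrix}I&B\\0&I\end{pmatrix},\qquad\mathsf L(C)=\begin{pmatrix}I&0\\C&I\end{pmatrix}.$$

The first lemma handles complex eigenvalues. The idea is to change one layer by a rank-one matrix while keeping the product of five layers fixed. A real rank-one matrix cannot commute with a complex structure. The coordinates in the proof come from noncommutative continued fractions (Wedderburn, 1913).

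**Lemma 3.7.** *Let $F_1,\dots,F_5$ be $n$-dimensional subspaces of $\mathbb R^{2n}$ that satisfy (4) and are invariant under a real matrix $J$ with $J^2=-I$. Then there are $u_t\in\mathfrak n(F_t)$, not all zero, with*
$$\sum_tu_t=0,\qquad u_tJ=-Ju_t,\qquad Q_J(u):=\sum_{t>j}\operatorname{tr}(J[u_t,u_j])=0.$$

**Proof:** Choose coordinates in which $F_5$ is the $x$-block and $F_4$ is the $y$-block. By (4), there are unique $A,B,C$ such that the $F_t$ are the subspaces of the flow with layers
$$(L_1,\dots,L_5)=(I,\ \mathsf L(A),\ \mathsf U(B),\ \mathsf L(C),\ I).$$
By uniqueness, these layers commute with $J$, so $A,B,C$ are complex linear.

After normalizing $u$, the conclusion passes to limits. We may therefore take $A,B,C$ generic among complex linear maps. Specifically, we assume that
$$T_1=A,\qquad T_2=B+T_1^{-1},\qquad T_3=C+T_2^{-1}$$
are invertible, and that the real matrix $T_3T_2$ has $n$ distinct complex eigenvalues.

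The product $g=\mathsf L(C)\mathsf U(B)\mathsf L(A)$ has lower left block $S=T_3T_2T_1$. Its inverse has lower left block $-S'$, where $S'=T_1T_2T_3$. Block elimination gives
$$g=\mathsf U(\ast)\begin{pmatrix}0&-S'^{-1}\\S&0\end{pmatrix}\mathsf U(\ast).$$
So any smooth change of $(T_1,T_2,T_3)$ that fixes $S$ and $S'$ can be compensated by layers 1 and 5.

Fix $a\ne0$ and put $T_1(\epsilon)=T_1+\epsilon ab^T$. Consider the polynomial
$$\det(\zeta T_1(\epsilon)-S)-\det(\zeta T_1(\epsilon)-S')$$
in the variable $\zeta$. It vanishes at $\epsilon=0$, because $T_3T_2$ and $T_2T_3$ are similar. It is then linear in $\epsilon b$, because the update has rank one. Its coefficients of $\zeta^0$ and $\zeta^n$ always vanish. The other coefficients give $n-1$ linear equations for $b\in\mathbb R^n$, and we choose a nonzero solution.

The matrices $ST_1(\epsilon)^{-1}$ and $T_1(\epsilon)^{-1}S'$ now have the same characteristic polynomial, with simple roots for small $\epsilon$. Hence there is a smooth real curve $T_2(\epsilon)$ through $T_2$ with
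$$T_2(\epsilon)\,ST_1(\epsilon)^{-1}=T_1(\epsilon)^{-1}S'\,T_2(\epsilon).$$
Setting $T_3(\epsilon)=ST_1(\epsilon)^{-1}T_2(\epsilon)^{-1}$ preserves both $S$ and $S'$.

We have obtained a smooth curve $v_t(\epsilon)\in\mathfrak n(F_t)$ with $v(0)=0$ and $(I+v_5)\cdots(I+v_1)=I$. The component $u_2$ of its tangent $u$ has rank one. Differentiating once gives $\sum_tu_t=0$. Differentiating twice and pairing with $J$ gives $\sum_{t>j}\operatorname{tr}(Ju_tu_j)=0$. Since $(\sum_tu_t)^2=0$ and $u_t^2=0$, this says that $Q_J(u)=0$.

Finally, replace each $u_t$ by its anticommuting part $(u_t+Ju_tJ)/2$. This preserves the zero sum and the value of $Q_J$. The result is nonzero, because $u_2$ does not commute with $J$. ∎

**Proof of Theorem 2.4(a):** Suppose that the minimal polynomial of $\Lambda$ has two distinct irreducible real factors. Then there are projections as in Section 3.1 with $V_1\oplus V_2=\mathbb R^d$. The integers $a_1-b_1$ and $a_2-b_2$ sum to $0$ or $\pm1$, so their product is at most zero. By (7),
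$$\sum_{t\le5}(\dim\mathcal X_t+\dim\mathcal Y_t)=5(a_1b_2+a_2b_1)>2d_1d_2.$$
This contradicts Lemma 3.3.

So there is only one irreducible factor. Since $\operatorname{tr}\Lambda=0$, either $\Lambda$ is nilpotent or $\Lambda=\omega J+N$, where $\omega\ne0$, $J^2=-I$, $N$ is nilpotent, and $J,N$ are polynomials in $\Lambda$.

In the second case, let $\mathcal K$ be the space of shear directions that have sum zero and anticommute with $J$. By (5) and Lemma 3.2, $\beta$ is an inner product on $\mathcal K$. Left and right multiplication by $N$ preserve $\mathcal K$ and commute with each other. They are also adjoint, since $\beta(Nu,w)=\beta(u,wN)$. They are therefore normal and nilpotent, so they vanish on $\mathcal K$.

Thus $Q=\omega Q_J$ on $\mathcal K$. Lemma 3.7 then gives a nonzero $u\in\mathcal K$ with $Q(u)=0$, which is a contradiction. ∎

For part (b), we need general parameter directions $v,w$. Define
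$$s(v)=dW[v]\,W^{-1},\qquad\gamma(v,w)=\operatorname{tr}\big(\Lambda\,d^2W[v,w]\,W^{-1}\big)-\operatorname{tr}\big(\Lambda s(w)s(v)\big).$$
Thus $\gamma(v,w)$ is the derivative of $\operatorname{tr}(\Lambda s(w))$ along $v$, with $\Lambda$ held fixed. The Hessian is
$$H(v,w)=h(s(v),s(w))+\operatorname{tr}\big(\Lambda s(w)s(v)\big)+\gamma(v,w). \tag{11}$$
In the rest of this section, $\Lambda$, $h$ and $H$ refer to the loss $f_M$.

**Lemma 3.8.** *For almost every $M$, the following holds at every critical point at which $\Lambda$ is nilpotent. For each matrix $Z$ that commutes with $\Lambda$, there is a direction $v$ with $s(v)=Z$ and $\gamma(v,\cdot)=0$.*

**Proof:** Consider all pairs $(\theta,\Lambda)$ such that $\Lambda$ is nilpotent and $\operatorname{tr}(\Lambda s(w))=0$ for every $w$. They form a semialgebraic set. Partition it into finitely many smooth manifolds, on each of which $\Lambda$ has a fixed Jordan type. Such a pair belongs to the loss $f_M$ exactly when
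$$M=\pi(\theta,\Lambda):=\nabla f(W)-\Lambda^TW^{-T}.$$
By Sard's theorem, almost every $M$ is a regular value of $\pi$ on each manifold. Fix such an $M$ and a pair that maps to it.

Let $\mathcal T$ be the image of the tangent space under $(v,\dot\Lambda)\mapsto(s(v),\dot\Lambda)$. The derivative of $\pi$ factors through $\mathcal T$, so $\dim\mathcal T\ge d^2$.

The one-form $\operatorname{tr}(\Lambda\,dW\,W^{-1})$ vanishes on the manifold, and hence so does its exterior derivative. This says that the bilinear form
$$\Omega\big((X,\dot\Lambda),(X',\dot\Lambda')\big)=\operatorname{tr}(\dot\Lambda X')-\operatorname{tr}(\dot\Lambda'X)+\operatorname{tr}(\Lambda[X,X'])$$
vanishes on $\mathcal T$. The form $\Omega$ is nondegenerate on a space of dimension $2d^2$. Hence $\mathcal T$ equals its own $\Omega$-orthogonal complement.

Since the Jordan type is fixed, each $\dot\Lambda'$ that occurs in $\mathcal T$ has the form $[Y,\Lambda]$. If $[Z,\Lambda]=0$, then $(Z,0)$ is $\Omega$-orthogonal to $\mathcal T$, so it lies in $\mathcal T$. We obtain a tangent vector $(v,0)$ with $s(v)=Z$. Differentiating $\operatorname{tr}(\Lambda s(w))=0$ along it gives $\gamma(v,\cdot)=0$. ∎

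**Proof of Theorem 2.4(b):** Take $M$ as in Lemma 3.8. By Sard's theorem, we may also assume that $M$ is a regular value of $\nabla f$. Let $\theta$ be second-order critical. By part (a), $\Lambda$ is nilpotent. Suppose that its rank $\varrho$ is positive.

The image and the kernel of $\Lambda$ split along (4). Let $a$ and $b$ be the ranks of $\Lambda|_{F_t}$ for odd and even $t$, so that $a+b=\varrho$. Consider the spaces
$$\{X\Lambda: X\in\mathfrak n(F_t),\ \Lambda X=0\}\cong\operatorname{Hom}\big(\operatorname{im}\Lambda/(\operatorname{im}\Lambda\cap F_t),\ \ker\Lambda\cap F_t\big),$$
$$\{\Lambda X: X\in\mathfrak n(F_t),\ X\Lambda=0\}\cong\operatorname{Hom}\big(\mathbb R^d/(\operatorname{im}\Lambda+F_t),\ \operatorname{im}\Lambda\cap F_t\big).$$
For each $t$, their dimensions add up to $a(q-b)+b(p-a)$. As in part (a), identity (7) shows that this is at least $\varrho(d-\varrho)/2$.

The first spaces all lie in $\operatorname{Hom}(\mathbb R^d/\ker\Lambda,\ker\Lambda)$, and the second all lie in $\operatorname{Hom}(\mathbb R^d/\operatorname{im}\Lambda,\operatorname{im}\Lambda)$. Both of these have dimension $\varrho(d-\varrho)>0$. Since $k\ge5$, the sum of one of the two families is not direct.

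We therefore get a shear direction $u$ that does not commute with $\Lambda$ and has one of the following properties:

- $\Lambda u_t=0$ for all $t$, and $s\Lambda=0$;
- $u_t\Lambda=0$ for all $t$, and $\Lambda s=0$.

In both cases, $Q(u)=0$ and $[s,\Lambda]=0$. Comparing (5) and (11) gives $\gamma(u,w)=\beta(u,w)$ for shear directions $w$.

Let $v$ be given by Lemma 3.8 with $Z=s$. Then $s(u-v)=0$, so (11) gives $H(u-v,\cdot)=\gamma(u,\cdot)$. Also $\gamma(u,v)=\gamma(v,u)=0$, because $s(u)=s(v)$. Hence $H(u-v,u-v)=Q(u)=0$. Since $H\succeq0$, we conclude that $\beta(u,\cdot)=0$. By Lemma 3.1(b), $u$ commutes with $\Lambda$, which is a contradiction.

Thus $\Lambda=0$, so $\nabla f_M(W)=0$. Lemma 3.8 now shows that $dW$ is surjective, so $\nabla^2f_M(W)\succeq0$. This Hessian is invertible because $M$ is a regular value of $\nabla f$. Hence $W$ is a local minimum of $f_M$. ∎

### 3.5 Proof of Theorem 2.5

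A four-layer flow must match two spectra in order to represent a matrix, so we can use Lemma 3.6 again.

Moving all scalings to the output gives an equivalent parameterization
$$W=\operatorname{diag}(e^{-z},e^{z'})\,\mathsf L(C')\,\mathsf U(B)\,\mathsf L(C)\,\mathsf U(B').$$
Let $P(W)$ be the upper left block of $W$, and let $R(W)$ be the lower right block of $W^{-1}$. Then
$$e^zP(W)=I+BC,\qquad R(W)e^{z'}=I+CB,$$
so these two matrices have the same spectrum.

Conversely, suppose that they are similar for some invertible $W$ with $P(W)$ invertible. Take $B$ to be an invertible matrix that intertwines them, and solve for $C$. Block elimination determines $W$ from $P(W)$ and $R(W)$ up to a factor $\mathsf L(\ast)$ on the left and a factor $\mathsf U(\ast)$ on the right. So $W$ is represented with these $z,z'$.

Take $P,R,c$ from Lemma 3.6, and let $W_0=\operatorname{diag}(P,R^{-1})$. Applying Lemma 3.5 to $P$ and $R$ with a common $\tau$ shows that every matrix near $W_0$ is represented by the flow.

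Let $\zeta=(z,z')$, modulo constants, and let $\delta=W-W_0$. Near $(\zeta,\delta)=0$, the pairs realized by the flow are exactly the zeros of the smooth function
$$\Delta(\zeta,\delta)=\ell(e^zP(W))-\ell(e^{z'}R(W)).$$
Let $\Gamma$ be the gradient of $c\cdot\Delta$ in $\delta$ at the origin. It is nonzero, since the eigenvalues of $P(W)$ can be changed freely with $R(W)$ fixed. Let $\mathcal H$ be the Hessian in Lemma 3.6(i). On the zero set of $\Delta$, Taylor expansion gives
$$\langle\Gamma,\delta\rangle+\tfrac12\mathcal H(\zeta,\zeta)=O(\|\delta\|^2+\|\delta\|\|\zeta\|+\|\zeta\|^3),\qquad\partial_\zeta\Delta[\zeta]=O(\|\delta\|+\|\zeta\|^2).$$
By Lemma 3.6, the form $\mathcal H(\zeta,\zeta)+\|\partial_\zeta\Delta[\zeta]\|^2$ is positive definite. Hence there are constants $\kappa,K>0$ such that, on the zero set near the origin,
$$\langle\Gamma,\delta\rangle\le-\kappa\|\zeta\|^2+K\|\delta\|^2.$$
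Take $A=W_0+\epsilon\Gamma$ with $\epsilon>0$ small. Then
$$\|W-A\|^2-\|W_0-A\|^2\ge(1-2\epsilon K)\|\delta\|^2+2\epsilon\kappa\|\zeta\|^2.$$

So the origin is a strict local minimum on the zero set, with value $\epsilon^2\|\Gamma\|^2>0$. Fix a small closed ball around it. For all nearby targets, the minimum over the part of the zero set in this ball is still positive, and it is attained away from the boundary. Any parameters that realize this minimizer form a local minimum of problem (1). ∎

## 4 Conclusion

We have shown that a constant number of coupling layers removes the bad local minima of linear flows, and we have found the best constants. For maximum likelihood, two layers give enough expressivity, and a third makes every non-global critical point a strict saddle. For general losses with generic data, five layers suffice and four do not.

Three questions remain open. For losses without rotation invariance, we do not know whether the exceptional set of measure zero in Theorem 2.4(b) contains instances with bad local minima. The parameter space is unbounded, and we have not shown that gradient descent stays bounded. Finally, our analysis does not cover layers whose shifts and scales are nonlinear functions of the other block.
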